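\documentclass{llncs}
\usepackage{amssymb,amsmath,times}
\def\cs{\mathsf{s}}
\def\ch{\mathsf{h}}
\def\ct{\mathsf{t}}
\def\C{\mathcal{C}}
\def\dist{\mathrm{dist}}
\def\pth{\mathit{path}}
\def\nd{\mathit{node}}
\def\pat{\mathit{pat}}
\def\att{\mathsf{at}}
\def\lb{{\triangleright}}
\def\rb{{\triangleleft}}

\title{Eliminating Contexts from Acyclic Quad-Systems:
Finite Composability of Forall-Existential Bridge Rules is $\Sigma^0_2$-Complete}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
Context acyclicity makes query answering over quad-systems decidable. We ask whether it also
lets one decide if an intermediate context is needed at all. A context is \emph{eliminable} if a
finite context acyclic set of bridge rules over the remaining contexts gives the same answers, for all data and
conjunctive queries over those contexts. We prove that, under the simple local semantics,
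eliminability is $\Sigma^0_2$-complete, and so strictly harder than the halting problem. The lower bound needs only
three contexts in a line, with no recursion, keys or equalities. It persists if arbitrary
recursive rules are allowed as replacements. We also classify all context acyclic dependency graphs:
on each of them, elimination of a given set of contexts is either always possible or undecidable.
For schema mappings, it follows that it is $\Sigma^0_2$-complete to decide whether the composition
of two GLAV mappings is equivalent, for conjunctive queries, to a finite GLAV mapping, and also whether it
is first-order definable.
\end{abstract}

\section{Introduction}
A quad-system divides RDF knowledge into contexts and connects them by bridge rules, which may create
blank nodes. Joseph, Kuper and Serafini~\cite{JKS} showed that query answering over such systems is undecidable,
and that one condition on the graph of contexts repairs this: no cycle may pass through a
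context in which blank nodes are created. Under this \emph{context acyclicity}, forward chaining terminates.

Many contexts in such a network are only mediators. They receive triples from some contexts and
pass triples on to others, and nobody stores data in them or queries them. If a mediator is to be shut down, or a
frequently used route is to be cached, one would like to compile it into bridge rules among the remaining contexts.
For three contexts in a line this is the mapping composition problem, which Madhavan and Halevy~\cite{MH}
raised for networks of data sources in 2003. They found that two finite sets of rules may compose to an infinite one.
The compositions that are finite were later characterized semantically~\cite{FKNP}. To our knowledge,
recognizing them, in the query-based sense of~\cite{MH}, has been shown undecidable in the literature only when
the source is constrained by a key~\cite{KPSS}.

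Bridge rules cannot express keys, and in a line of contexts they have no recursion. Each query then
rewrites to a finite union of conjunctive queries over the source, so one might expect an algorithm.
We show that there is none, even with an oracle that tests candidate replacements for equivalence.
All results on quad-systems are for the simple local semantics. Our contributions are:
\begin{enumerate}
\item Deciding whether a context acyclic set of rules has a context acyclic replacement that avoids a given context is
$\Sigma^0_2$-complete. Three contexts in a line suffice, with four fixed rules leaving the middle one. The negative
instances have no finite replacement at all, recursive or not. No function computable from the halting problem bounds
the size of the smallest context acyclic replacement.
\item We determine for which context acyclic dependency graphs, and which sets of contexts, elimination is always
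possible. In every other case it is undecidable.
\item For two GLAV mappings without source or target constraints, it is $\Sigma^0_2$-complete whether their
composition is finite in the sense of~\cite{MH}. The same holds for definability of the composition of~\cite{FKPT}
by a GLAV mapping, a nested GLAV mapping, or a first-order sentence.
\end{enumerate}

Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:elim} defines context elimination and states the
main theorem, which is proved in Section~\ref{sec:hard}. Section~\ref{sec:class} gives the classification and the
results on schema mappings. Section~\ref{sec:related} discusses earlier work, and Section~\ref{sec:concl} concludes.

\section{Contextualized Quad-Systems}\label{sec:prelim}
We follow~\cite{JKS}. A \emph{quad} $c\colon(s,p,o)$ consists of a context identifier $c$ and three
\emph{terms}, each a URI, a literal or a blank node. A \emph{quad-graph} is a set of quads. By \emph{data} we mean a
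finite quad-graph without blank nodes. A \emph{quad pattern} has no blank nodes, and may have variables in the
places of $s$, $p$ and $o$. A \emph{homomorphism} between quad-graphs is a map on terms that
fixes URIs and literals and preserves quads. We write $X\to Y$ if one exists.

\paragraph{Bridge rules (BRs)} A BR has the form
$\varphi(\vec x,\vec z)\rightarrow\exists\vec y\,\psi(\vec x,\vec y)$, where the body $\varphi$ and the head $\psi$ are
nonempty conjunctions of quad patterns. We omit quantifiers: variables that occur only in the head are existential.
A BR without such variables is \emph{non-generating}. A \emph{quad-system} $\langle Q,R\rangle$
consists of data $Q$ and a finite set $R$ of BRs.

\paragraph{Semantics} Under the simple local semantics no inference takes place inside a context, and a quad-graph
satisfies a BR in the usual first-order sense. The Skolem chase $dChase(Q,R)$ contains $Q$, satisfies $R$, and
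maps homomorphically into every quad-graph with these two properties. A boolean \emph{contextualized conjunctive query} (CCQ) is an
existentially closed conjunction of quad patterns. It is entailed by $\langle Q,R\rangle$ iff it has a match in
$dChase(Q,R)$. Since CCQs may contain URIs and literals, boolean ones suffice. We read a finite quad-graph
as a CCQ by treating its blank nodes as variables.

\paragraph{Context acyclicity} The \emph{dependency graph} of $R$ has an edge from $c$ to $c'$ if some BR mentions $c$ in its body and
$c'$ in its head. A \emph{triple generating context} (TGC) is the context of a head pattern that contains an
existential variable. The set $R$ is \emph{context acyclic} if no cycle passes through a TGC. In that case
the dChase is finite and computable, so CCQ entailment is decidable~\cite{JKS}.

\section{Context Elimination on Quad-Systems}\label{sec:elim}
Let $\C$ be a finite set of contexts that includes those of $R$. We call the contexts in a given set $H\subseteq\C$
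\emph{hidden}, and the others \emph{visible}.

\begin{definition}[Replacement]
A finite set $R'$ of BRs over the visible contexts \emph{replaces} $R$ if $\langle Q,R\rangle$ and
$\langle Q,R'\rangle$ entail the same CCQs over the visible contexts, for all data $Q$ over the visible contexts.
The set $H$ is \emph{eliminable} from $R$ if some context acyclic $R'$ replaces $R$. The \emph{elimination problem} is to decide
this, given $\C$, $H$ and a context acyclic $R$.
\end{definition}
Queries see every predicate of a visible context, so moving the hidden triples there under new names does not
in general give a replacement.

\begin{example}\label{ex}
Let $\ch$ be hidden in
\begin{align*}
\cs\colon(x,\mathsf{flight},y)&\rightarrow \ch\colon(u,\mathsf{from},x)\wedge\ch\colon(u,\mathsf{to},y),\\
\ch\colon(u,\mathsf{to},z)\wedge\ch\colon(v,\mathsf{from},z)&\rightarrow\ct\colon(u,\mathsf{connects},v).
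\end{align*}
A chain of $n$ flights yields a directed path of $n$ blank nodes in $\ct$. No finite set of BRs from $\cs$ to $\ct$ replaces these rules,
since such a set creates connected groups of blank nodes of bounded size only.
Now add the rule $\cs\colon(x,\mathsf{flight},y)\rightarrow\ct\colon(x,\mathsf{connects},y)$. Sending each
blank node to the origin of its flight is a homomorphism into the output of the new rule. Hence that rule alone replaces all three.
\end{example}
Eliminability thus depends on whether the large blank structures are absorbed by the rest of the output.
Our tool for refuting it is the following lemma, which adapts the fact that cores of universal solutions are
solutions~\cite{FKP}. Recall that every finite quad-graph has a \emph{core}, that is, a retract all of
whose endomorphisms are automorphisms.

\begin{lemma}\label{lem:core}
Let $R$ be context acyclic and let $R'$, context acyclic or not, replace $R$. Let $Q$ be data over the visible contexts,
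and let $K$ be a core of the visible part $U$ of $dChase(Q,R)$. Then $K$ contains $Q$ and satisfies $R'$.
\end{lemma}
\begin{proof}
Homomorphisms fix $Q$, so $Q\subseteq K$. Put $C=dChase(Q,R')$. Reading $U$ as a CCQ gives $U\to C$. Likewise, every
finite subset of $C$ maps to $U$. As $U$ is finite, K\"onig's lemma gives $C\to U$.
So there are homomorphisms $f\colon K\to C$ and $g\colon C\to K$. The map $gf$ is an automorphism, and we may
adjust $g$ so that it is the identity. Given a match in $K$ of the body of a BR in $R'$, move it to $C$ by $f$,
extend it to the head there, and move it back by $g$. \qed
\end{proof}

Fix three contexts $\cs,\ch,\ct$ and four URIs $E,S,T,\att$. Let $R_{\mathrm{out}}$ consist of the four BRs
\begin{align}
\ch\colon(x,p,y)&\rightarrow\ct\colon(x,p,y)\qquad\text{for }p\in\{E,S,T\},\label{r:copy}\\
\ch\colon(x,\att,z)\wedge\ch\colon(y,\att,z)&\rightarrow\ct\colon(x,E,y).\label{r:glue}
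\end{align}

\begin{theorem}\label{thm:main}
The elimination problem is $\Sigma^0_2$-complete. It is $\Sigma^0_2$-hard already for $H=\{\ch\}$ and
$R=R_{\mathrm{in}}\cup R_{\mathrm{out}}$, where every BR of $R_{\mathrm{in}}$ has its body in $\cs$ and its head in $\ch$.
Each instance produced by the reduction is either replaced by a finite set of BRs from $\cs$ to $\ct$,
or replaced by no finite set of BRs at all.
\end{theorem}

\begin{corollary}
(i) It is undecidable whether one given context acyclic set of BRs replaces another.
(ii) The elimination problem remains undecidable with an oracle for the problem in (i).
(iii) No function of the input length that is computable with an oracle for the halting problem bounds the length of
the shortest context acyclic replacement, where one exists.
\end{corollary}
\begin{proof}
The problem in (i) is in $\Pi^0_1$, since one can search for data and a CCQ on which the two sets disagree.
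If it were decidable, elimination would be in $\Sigma^0_1$. If (ii) or (iii) failed, elimination would be decidable
with a halting oracle; for (iii), one would test the finitely many candidates within the bound.
Each of these contradicts $\Sigma^0_2$-hardness. \qed
\end{proof}

\section{Three Contexts in a Line: A $\Sigma^0_2$-Hard Class}\label{sec:hard}
Our rules will build two undirected graphs in $\ct$, each with start and end vertices.
The first could be built without $\ch$. The second consists of blank nodes that are joined by rule~(\ref{r:glue}).
The first absorbs the second whenever it has a path from start to end that is at least as short. We arrange that
it does, unless a shortest path in the second graph spells an accepting run of a given machine. Each accepting run
can be covered by one additional rule, but no finite set of rules covers infinitely many runs.

\paragraph{Marked graphs}
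A \emph{marked graph} is a set of quads in $\ct$ with predicates $E,S,T$, such that $E$ is symmetric, every vertex
(subject or object) has an $E$-loop, and all $S$- and $T$-triples are loops. We speak of $S$-vertices and $T$-vertices.
Let $\dist(X)$ be the least length of a walk in $X$ from an $S$-vertex to a $T$-vertex, or $\infty$ if there is none.
Let $P_\ell$ be the path of length $\ell$ on fresh blank nodes, with loops, whose first vertex is marked $S$ and whose last is marked $T$.
The following folding argument is folklore for reflexive graphs (cf.~\cite{HN}).

\begin{lemma}\label{lem:fold}
Let $X,Y$ be marked graphs such that all vertices of $X$ are blank nodes and $\dist(Y)$ is finite.
Then $X\to Y$ iff $\dist(Y)\le\dist(X)$.
\end{lemma}
\begin{proof}
Homomorphisms preserve walks. Conversely, let $y_0,\dots,y_d$ be a shortest walk from $S$ to $T$ in $Y$.
Send a vertex of $X$ at distance $j\le\infty$ from the $S$-vertices to $y_{\min(j,d)}$. Adjacent vertices go to equal
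or adjacent ones, $S$-vertices go to $y_0$, and $T$-vertices go to $y_d$. \qed
\end{proof}

\paragraph{Affine machines}
An \emph{affine machine} $M$ has finitely many states, among them $q_0\neq q_f$, and finitely many transitions
$\tau=(q,\alpha,\beta,\gamma,\delta,q')$ with integers $\alpha,\gamma\ge1$ and $\beta,\delta\ge0$.
For every $m\ge0$, the transition takes the configuration $(q,\alpha m+\beta)$ to $(q',\gamma m+\delta)$.
An \emph{accepting run} is a sequence of such steps from $(q_0,1)$ to a configuration with state $q_f$.

\begin{lemma}\label{lem:fin}
It is $\Sigma^0_2$-hard to decide whether an affine machine has finitely many accepting runs.
\end{lemma}
The proof is the usual coding of registers by prime powers, and is given in Appendix~\ref{app:fin}.

Fix $M$. The \emph{letters} are $\lb$, $\rb$, and $\#_\tau$ and $a_\tau$ for each transition $\tau$. The following
pairs of letters are \emph{allowed}, where $\lambda\in\{\#_\tau,a_\tau\}$:
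\begin{itemize}
\item $\lb\#_\tau$, if $\tau$ leaves $q_0$;
\item $\lambda a_\tau$;
\item $\lambda\#_{\tau'}$, if $\tau'$ leaves the state that $\tau$ enters;
\item $\lambda\rb$, if $\tau$ enters $q_f$.
\end{itemize}
A word from $\lb$ to $\rb$ in which all consecutive pairs are allowed has the form
\begin{equation}\label{eq:word}
w=\lb\ \#_{\tau_1}a_{\tau_1}^{m_1}\ \cdots\ \#_{\tau_k}a_{\tau_k}^{m_k}\ \rb,\qquad k\ge1 .
\end{equation}
We call $\lb$ block $0$, and $\#_{\tau_\ell}a_{\tau_\ell}^{m_\ell}$ block $\ell$. Using the coefficients of $\tau_\ell$, put
\[
\mathit{out}_0=1,\qquad \mathit{in}_\ell=\alpha_\ell m_\ell+\beta_\ell,\qquad
\mathit{out}_\ell=\gamma_\ell m_\ell+\delta_\ell .
\]
The word $w$ is a \emph{run word} if $\mathit{out}_{\ell-1}=\mathit{in}_\ell$ for $1\le\ell\le k$. Run words correspond one to one to accepting runs.

\paragraph{Tracks and arcs}
There are five \emph{tracks}: $0$, and $o_\sigma$ and $i_\sigma$ for $\sigma\in\{+1,-1\}$. Each letter has a set of
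\emph{arcs} $(\kappa,\kappa',d)$, where $\kappa,\kappa'$ are tracks and $d$ is an integer. In the table, $\sigma$ takes both values, and
$\alpha,\beta,\gamma,\delta$ are the coefficients of $\tau$.
\[
\begin{array}{c|llll}
\text{letter}\ &\ \text{arcs}\\ \hline
\lb&\ (0,0,0)\quad&(0,o_\sigma,\sigma)\\
\#_\tau&\ (0,0,0)&(0,o_\sigma,\sigma\delta)&(o_\sigma,i_\sigma,-\sigma\beta)\quad&(i_\sigma,0,0)\\
a_\tau&\ (0,0,0)&(o_\sigma,o_\sigma,\sigma\gamma)\quad&(i_\sigma,i_\sigma,-\sigma\alpha)\\
\rb&\ (0,0,0)&(i_\sigma,0,0)
\end{array}
\]
Choose an integer $b\ge3$ that exceeds $|d|$ for every arc.

\paragraph{The bridge rules}
We use the letters and the four nonzero tracks as URIs. For a variable $x$, put $x^0=x$, let $x^\kappa$ be a new variable for
$\kappa\ne0$, and define
\begin{align*}
\nd(x)&=\textstyle\bigwedge_{\kappa\neq0}\cs\colon(x,\kappa,x^\kappa),\\
\pth_\ell(u,v)&=\textstyle\bigwedge_{0\le i,j\le\ell,\ |i-j|\le1}\ch\colon(z_i,E,z_j).
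\end{align*}
Here $z_0=u$ and $z_\ell=v$, and the other $z_i$ are existential variables that are new in each occurrence.
For each letter $\lambda$, the set $R_{\mathrm{in}}$ contains the two BRs
\begin{align}
\cs\colon(x,\lambda,y)\wedge\nd(x)\wedge\nd(y)&\rightarrow
 \textstyle\bigwedge_{(\kappa,\kappa',d)}\pth_{b+d}(x^\kappa,y^{\kappa'}),\label{r:arc}\\
\cs\colon(x,\lambda,y)\wedge\nd(x)\wedge\nd(y)&\rightarrow\pth_{b-1}(u,v)\nonumber\\
 &\qquad\wedge\ch\colon(u,\att,x)\wedge\ch\colon(v,\att,y),\label{r:seg}
\end{align}
where the conjunction in (\ref{r:arc}) ranges over the arcs of $\lambda$. The two end letters are treated specially.
\begin{itemize}
\item For $\lambda=\lb$, we add $\ch\colon(x,S,x)$ to the head of (\ref{r:arc}), and in (\ref{r:seg}) we replace
$\ch\colon(u,\att,x)$ by $\ch\colon(u,S,u)$.
\item For $\lambda=\rb$, we add $\ch\colon(y,T,y)$ to the head of (\ref{r:arc}), and in (\ref{r:seg}) we replace
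$\ch\colon(v,\att,y)$ by $\ch\colon(v,T,v)$.
\end{itemize}
Finally, $R_{\mathrm{in}}$ contains (\ref{r:turn}) for all letters $\lambda,\mu$, and (\ref{r:err}) whenever $\lambda\mu$ is not allowed:
\begin{align}
\cs\colon(x,\lambda,y)\wedge\cs\colon(z,\mu,y)&\rightarrow\pth_1(x,z),\label{r:turn}\\
\cs\colon(x,\lambda,y)\wedge\cs\colon(y,\mu,z)&\rightarrow
\ch\colon(x,E,x)\wedge\ch\colon(x,S,x)\wedge\ch\colon(x,T,x).\label{r:err}
\end{align}
Put $R_M=R_{\mathrm{in}}\cup R_{\mathrm{out}}$. In the rest of this section $\ch$ is hidden, and the visible contexts are $\cs$, $\ct$ and possibly
others. For data $Q$ over the visible contexts, the visible part of $dChase(Q,R_M)$ is
\[
Q\cup D(Q)\cup A(Q),
\]
where $D(Q)$ and $A(Q)$ are the following marked graphs.
\begin{itemize}
\item The \emph{direct part} $D(Q)$ is the copy in $\ct$ of the output of (\ref{r:arc}), (\ref{r:turn}) and (\ref{r:err}).
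\item The \emph{anonymous part} $A(Q)$ consists of the disjoint paths created by (\ref{r:seg}), called \emph{segments}, and of the
\emph{glue edges} added by (\ref{r:glue}). An unmarked end of a segment is attached by $\att$ to exactly one term. Glue edges join the ends attached to the same term.
\end{itemize}
The vertices of $A(Q)$ are blank nodes that do not occur in $Q\cup D(Q)$.
For a word $w=\lambda_1\cdots\lambda_n$, let
\[
\pat_w=\textstyle\bigwedge_{j=1}^n\cs\colon(x_{j-1},\lambda_j,x_j)\wedge\bigwedge_{j=0}^n\nd(x_j).
\]
The next lemma makes no assumption on the shape of the data. This is what lets us do without keys.

\begin{lemma}\label{lem:any}
Let $Q$ be data over the visible contexts with $\dist(A(Q))$ finite. Then $\dist(D(Q))\le\dist(A(Q))$, or there is a run word $w$ such that
$\pat_w$ has a match in $Q$ and $b|w|-1\le\dist(A(Q))$.
\end{lemma}
\begin{proof}
Take a shortest path from $S$ to $T$ in $A(Q)$. It repeats no vertex. Only the ends of segments meet glue edges, so the
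path traverses some number $n$ of whole segments, separated by nonempty sequences of glue edges. Hence
\begin{equation}\label{eq:len}
\dist(A(Q))\ \ge\ n(b-1)+(n-1)\ =\ bn-1 .
\end{equation}
Let $\lambda_1,\dots,\lambda_n$ be the letters of these segments. A marked end has only one neighbor other than itself. So the path
begins by traversing a $\lb$-segment from $u$ to $v$, ends by traversing a $\rb$-segment from $u$ to $v$, and uses neither letter in between.

The ends met by one sequence of glue edges are all attached to the same term. The matches that created the segments
therefore give terms $x_0,\dots,x_n$, not necessarily distinct, such that for each $j$ the data contain
$\cs\colon(x_{j-1},\lambda_j,x_j)$ if segment $j$ is traversed from $u$ to $v$ (a \emph{forward} step), and
$\cs\colon(x_j,\lambda_j,x_{j-1})$ otherwise (a \emph{backward} step). Each $x_j$ satisfies $\nd$. Fix witnesses $x_j^\kappa$ for this.

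Rule (\ref{r:arc}) fires for every choice of witnesses, and so for ours. Thus $D(Q)$ has a walk of length $b$ between $x_{j-1}$ and $x_j$ for
every $j$. If step $j$ is forward, it also has a walk of length $b+d$ from $x_{j-1}^\kappa$ to $x_j^{\kappa'}$ for each arc $(\kappa,\kappa',d)$ of $\lambda_j$.
Moreover, $x_0$ is an $S$-vertex and $x_n$ is a $T$-vertex of $D(Q)$. Staying on track $0$ gives a walk of length $bn$ between them.
By (\ref{eq:len}), the first alternative of the lemma holds as soon as we save one edge. Let $w=\lambda_1\cdots\lambda_n$.

(a) Suppose that some step is backward, and let $j\ge2$ be the first. Then $x_{j-2}$ and $x_j$ both have a letter triple with object
$x_{j-1}$, so they are adjacent by (\ref{r:turn}). This saves $2b-1$ edges.

(b) Suppose that all steps are forward and some pair $\lambda_j\lambda_{j+1}$ is not allowed. Then $\dist(D(Q))=0$ by (\ref{r:err}).

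(c) Otherwise $\pat_w$ has a match in $Q$, and $w$ has the form (\ref{eq:word}). If $w$ is a run word, (\ref{eq:len}) gives the second alternative.
If not, then $\mathit{out}_{\ell-1}\ne\mathit{in}_\ell$ for some $\ell$. Follow track $0$ up to block $\ell-1$. Enter track $o_\sigma$ on the first letter
of that block and stay on it to the end of the block. Cross to $i_\sigma$ on $\#_{\tau_\ell}$ and stay on it to the end of block $\ell$.
Return to track $0$ on the next letter and stay there. This walk has length
\[
bn+\sigma(\mathit{out}_{\ell-1}-\mathit{in}_\ell),
\]
which is at most $bn-1$ for one of the two signs. \qed
\end{proof}

On a run word no edge can be saved, even by walks that move backward. Let $Q_w$ be $\pat_w$ with its variables replaced by distinct new URIs.

\begin{lemma}\label{lem:run}
If $w$ is a run word of length $n$, then $A(Q_w)$ is a copy of $P_{bn-1}$, and $\dist(D(Q_w))=bn$.
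\end{lemma}
\begin{proof}
There is one segment for each position of $w$, and consecutive segments are joined by one glue edge. This proves the first claim.

On $Q_w$, rule (\ref{r:err}) does not fire and rule (\ref{r:turn}) adds only loops. So $D(Q_w)$ consists of one path for each
position and arc, and these paths are internally disjoint. Its only $S$-vertex is $x_0$, and its only $T$-vertex is $x_n$. Track $0$ gives
$\dist(D(Q_w))\le bn$.

For the converse we define integers $O_j,I_j$. Put $O_0=I_0=O_n=I_n=0$, $O_1=1$ and $I_1=0$. If the prefix of length $j$ ends with
the part $\#_{\tau_\ell}a_{\tau_\ell}^r$ of block $\ell$, where $0\le r\le m_\ell$, put
\[
O_j=\gamma_\ell r+\delta_\ell,\qquad I_j=\alpha_\ell(m_\ell-r).
\]
Define a potential by
\[
\phi(x_j)=bj,\qquad\phi(x_j^{o_\sigma})=bj+\sigma O_j,\qquad\phi(x_j^{i_\sigma})=bj+\sigma I_j .
\]
We claim that $\phi(x_j^{\kappa'})-\phi(x_{j-1}^\kappa)=b+d$ for every arc $(\kappa,\kappa',d)$ of $\lambda_j$. For the arcs that leave track $0$ and the
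arcs of $a_\tau$, this is immediate. For $(i_\sigma,0,0)$ it holds because $I$ vanishes at the end of every block.
For the arc $(o_\sigma,i_\sigma,-\sigma\beta_\ell)$ of $\#_{\tau_\ell}$ we use that $w$ is a run word:
\[
I_j-O_{j-1}=\alpha_\ell m_\ell-\mathit{out}_{\ell-1}=\alpha_\ell m_\ell-\mathit{in}_\ell=-\beta_\ell .
\]
By the claim, $\phi$ extends to the inner vertices of the paths so that it changes by at most $1$ along each edge.
Every walk from $x_0$ to $x_n$ thus has length at least $\phi(x_n)-\phi(x_0)=bn$. \qed
\end{proof}

\begin{lemma}\label{lem:pos}
If $M$ has finitely many accepting runs, there is a finite set $R'$ of BRs from $\cs$ to $\ct$ such that $dChase(Q,R')$ and
$Q\cup D(Q)\cup A(Q)$ map homomorphically into each other, for all data $Q$ over the visible contexts. In particular, $R'$ replaces $R_M$.
\end{lemma}
\begin{proof}
Let $R'$ contain the rules (\ref{r:arc}), (\ref{r:turn}) and (\ref{r:err}) with $\ct$ in place of $\ch$. For each run word $w$, add the BR
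with body $\pat_w$ whose head is $P_{b|w|-1}$, with all vertices existential. Up to the names of blank nodes,
$dChase(Q,R')=Q\cup D(Q)\cup P$, where $P$ has a copy of $P_{b|w|-1}$ for each run word $w$ such that $\pat_w$ has a match in $Q$.
Both homomorphisms will be the identity on $Q\cup D(Q)$.

A match of $\pat_w$ yields $|w|$ consecutively glued segments, and hence a walk of length $b|w|-1$ from $S$ to $T$. So $P\to A(Q)$.

If $\dist(A(Q))$ is finite, then $A(Q)\to D(Q)\cup P$ by Lemmas~\ref{lem:any} and~\ref{lem:fold}. Otherwise no component of $A(Q)$ carries both marks.
Rules (\ref{r:arc}) and (\ref{r:seg}) have the same bodies, so if $A(Q)$ has a vertex, an $S$-vertex or a $T$-vertex, then so does $D(Q)$.
Each component can therefore be sent to a single looped vertex of $D(Q)$. \qed
\end{proof}

Write $X\equiv_k Y$ if two relational structures satisfy the same monadic second-order (MSO) sentences of quantifier rank at most $k$.
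Over a finite vocabulary this relation has finitely many classes and is compatible with disjoint union~\cite{Libkin}.
View each $P_\ell$ as a structure with binary relations $E,S,T$. Only finitely many of the $P_\ell$ lie in classes that contain finitely many of them. Hence:
\begin{quote}
$(\dagger)$ If $M$ has infinitely many accepting runs, then for every $k$ there are a run word $w$ and a number $\ell'>\ell=b|w|-1$
with $P_\ell\equiv_kP_{\ell'}$.
\end{quote}

\begin{lemma}\label{lem:neg}
If $M$ has infinitely many accepting runs, then no finite set of BRs, context acyclic or not, replaces $R_M$.
\end{lemma}
\begin{proof}
Suppose that $R'$ does. Let $k$ be its quantifier rank as a first-order sentence, and take $w,\ell,\ell'$ from $(\dagger)$.
Let $K$ be a core of $Q_w\cup D(Q_w)\cup A(Q_w)$. By Lemma~\ref{lem:core}, $K$ contains $Q_w$ and satisfies $R'$.
By Lemma~\ref{lem:run}, the component $A(Q_w)=P_\ell$ carries the only walk of length $\ell$ from $S$ to $T$. The retraction onto $K$
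must therefore fix it. So $K=K_0\cup P_\ell$, where $Q_w\subseteq K_0\subseteq Q_w\cup D(Q_w)$.

Regard $K_0$ as a structure with a ternary relation for each context, and with named elements for $E,S,T$ and the URIs and literals of $R'$.
The quads of $K_0\cup P_j$ are defined in the disjoint union of this structure and $P_j$ by quantifier-free formulas that do not depend on $j$.
Since $P_\ell\equiv_kP_{\ell'}$, the quad-graph $K_0\cup P_{\ell'}$ satisfies $R'$ as well.

This quad-graph contains $Q_w$, and all its walks from $S$ to $T$ are longer than $\ell$. Hence $\langle Q_w,R'\rangle$ does not entail the CCQ
$P_\ell$. But $\langle Q_w,R_M\rangle$ does, a contradiction. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:main}]
Eliminability says that there exists a context acyclic $R'$ such that, for all data and CCQs, two decidable entailments agree.
It is therefore in $\Sigma^0_2$. The set $R_M$ is computable from $M$, and any set of BRs from $\cs$ to $\ct$ is context acyclic.
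The remaining claims follow from Lemmas~\ref{lem:fin}, \ref{lem:pos} and~\ref{lem:neg}. \qed
\end{proof}

\section{Dependency Graphs and Compositions of Mappings}\label{sec:class}
Context acyclicity reads the decidability of query answering off the dependency graph. For elimination we can say exactly what this graph guarantees.
Let $\Gamma$ be a finite directed graph on $\C$ in which some nodes are starred and no cycle passes through a starred node. A set $R$ of BRs \emph{conforms} to $\Gamma$ if
its dependency graph is a subgraph of $\Gamma$ and all its TGCs are starred. A hidden node is \emph{live} if it lies on a walk from a
visible node to a visible node. A \emph{hidden cycle} is a cycle, possibly a loop, all of whose nodes are hidden.

\begin{theorem}\label{thm:class}
Fix $\Gamma$ as above and $H\subseteq\C$, and consider the sets of BRs that conform to $\Gamma$.
\begin{enumerate}
\item[(i)] If no live node is starred or lies on a hidden cycle, then $H$ is always eliminable, and a replacement can be computed.
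\item[(ii)] If some live node is starred, the elimination problem is $\Sigma^0_2$-complete.
\item[(iii)] If some live node lies on a hidden cycle, the elimination problem is undecidable.
\end{enumerate}
\end{theorem}
Part (i) is proved by unfolding, part (ii) by placing $R_M$ on $\Gamma$, and part (iii) from known results on Datalog boundedness
(Appendix~\ref{app:class}).

We now turn to relational schemas. A \emph{GLAV mapping} is a finite set of forall-existential rules with bodies over one schema and heads over another, disjoint one.
The \emph{composition} of $\Sigma_{12}$ and $\Sigma_{23}$ is the class of pairs $(I,K)$ of finite instances for which some finite
$J$ has $(I,J)\models\Sigma_{12}$ and $(J,K)\models\Sigma_{23}$~\cite{FKPT}. Two mappings are \emph{CQ-equivalent} if they give the same certain answers to all conjunctive
queries over the target, on all source instances~\cite{MH,FKNP}.

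\begin{theorem}\label{thm:comp}
There is a fixed GLAV mapping $\Sigma_{23}$, consisting of four rules without existential variables, for which the following problems are
$\Sigma^0_2$-complete. The input is a GLAV mapping $\Sigma_{12}$ over binary relations.
\begin{enumerate}
\item[(i)] Is the composition CQ-equivalent to a GLAV mapping?
\item[(ii)] Is the composition defined by a sentence of $\mathcal L$? Here $\mathcal L$ is any fixed decidable class of MSO sentences that contains all GLAV mappings.
\end{enumerate}
\end{theorem}
In (ii) one may take GLAV mappings, nested GLAV mappings~\cite{KPSS}, or first-order logic. The proof is in Appendix~\ref{app:class}.

\section{Related Work}\label{sec:related}
\paragraph{Contexts and forgetting}
Quad-systems and context acyclicity are due to Joseph et al.~\cite{JKS}, and larger terminating classes appear in~\cite{JKMS}.
These works reduce entailment between two quad-systems to CCQ entailment. No context is hidden in that problem, and both systems are given.
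Elimination is closer to the existence of uniform interpolants, which is decidable for the description logic $\mathcal{ALC}$~\cite{LW}.
Jung, Lutz and Marcinkowski~\cite{JLM} proved conservative extensions undecidable for linear existential rules. They too encode an arithmetic iteration in the data
and let a homomorphism detect errors, but their rules are recursive and their chase is infinite.

\paragraph{Composition of schema mappings}
Infinite compositions, as in Example~\ref{ex}, were discovered by Madhavan and Halevy~\cite{MH}, who gave finite encodings of them for a restricted class of queries.
Fagin et al.~\cite{FKPT} showed that compositions need not be first-order definable, and introduced second-order (SO) tgds to express them.
They also proved the composition finite when the first mapping has no existential variables, which is the idea behind Theorem~\ref{thm:class}(i).
Up to CQ-equivalence, compositions are captured by plain SO tgds~\cite{APRR}, and the finite ones are those whose cores have blocks of bounded size~\cite{FKNP}.

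The closest earlier result is by Kolaitis, Pichler, Sallinger and Savenkov~\cite{KPSS}. They show that being equivalent to some GLAV mapping is decidable for nested GLAV mappings,
and undecidable for plain SO tgds in the presence of a source key. Other negative results use recursive dependencies~\cite{NBM}, or concern the equivalence
of two given SO tgds, with equalities between terms or with source keys~\cite{FPSS}.
Theorem~\ref{thm:comp} needs none of these features, fixes the second mapping, and determines the exact degree of unsolvability.
That degree lies strictly above the equivalence problem, which is in $\Pi^0_1$.

\paragraph{Weighted automata}
The tracks $o_\sigma$ and $i_\sigma$ adapt the method of Almagor, Boker and Kupferman~\cite{ABK}, who reproved Krob's undecidability theorem for min-plus
automata~\cite{Krob} by letting a run gain weight from any error in a counter computation. Here the input is an arbitrary graph and walks may move in both directions.
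Rule (\ref{r:turn}) and the potential in Lemma~\ref{lem:run} deal with these two differences.

\section{Summary and Conclusion}\label{sec:concl}
\begin{table}[t]
\centering
\begin{tabular}{|l|c|c|}
\hline
Live hidden contexts & \ CCQ entailment~\cite{JKS}\ \ & Elimination\\
\hline
None starred, none on a hidden cycle\ \ & Decidable & \ Always possible\ \ \\
Some on a hidden cycle & Decidable & Undecidable\\
Some starred & Decidable & $\Sigma^0_2$-complete\\
\hline
\end{tabular}
\medskip
\caption{Context acyclic dependency graphs, under the simple local semantics}
\label{tab}
\end{table}
Table~\ref{tab} collects the results. To answer queries, it is enough to keep triple generating contexts off the cycles of the dependency graph.
To guarantee that intermediate contexts can be removed, the hidden ones must be kept off every path between visible contexts.
One such context, followed by copying and a single join, makes the question harder than the halting problem.

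Two questions remain. If arbitrary finite sets of BRs are admitted as replacements, the problem is $\Sigma^0_2$-hard by Theorem~\ref{thm:main}, but its definition only places it in $\Sigma^0_3$.
We also have not classified dependency graphs under local semantics such as RDFS, where a hidden context carries recursion of its own.

\appendix
\section{Proofs of Section~\ref{sec:hard}}\label{app:fin}
\begin{proof}[of Lemma~\ref{lem:fin}]
It is $\Sigma^0_2$-complete whether the $e$th recursively enumerable set $W_e$ is finite~\cite{Soare}. From $e$ one computes a deterministic register
machine that, started with $n$ in its first register and $0$ in the others, reaches its halting state $q_f$ iff $n\in W_e$~\cite{Minsky}.
Code register contents $r_1,r_2,\dots$ by $2^{r_1}3^{r_2}\cdots$. For a register with prime $p$, an increment becomes the transition $m\mapsto pm$.
A decrement of a nonzero register becomes $pm\mapsto m$. A successful zero test becomes the transitions $pm+r\mapsto pm+r$ for $0<r<p$.

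Add a new state $q_0$ with a loop $m\mapsto2m$ and a transition $m\mapsto m$ to the initial state of the register machine.
An accepting run takes the loop some number $n$ of times and then follows the unique computation on input $n$. So the accepting runs correspond one to one to the elements of $W_e$. \qed
\end{proof}

\section{Proofs of Section~\ref{sec:class}}\label{app:class}
\begin{proof}[of Theorem~\ref{thm:class}]
(i) A hidden context that is not reachable from a visible one stays empty, so we delete the BRs whose bodies mention it.
This removes all BRs with a head pattern there.
Next consider the hidden contexts from which no visible one is reachable. Delete their patterns from all heads, and delete the BRs whose heads become empty.
This removes all BRs with a body pattern there. Visible entailments are unchanged, because a model of the remaining BRs extends to a model of the previous ones:
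fill those contexts with all triples over the terms of the model and of the rules.

Only live hidden contexts remain. Let $c$ be one. It is not a TGC and has no loop. So every quad in $c$ is produced by a head pattern without existential variables, in a BR whose body avoids $c$.
In each body, unify every pattern in $c$ with such a head pattern of a renamed BR, and replace it by the body of that BR. Do this in all possible ways.
Then delete the patterns in $c$ from the heads, and the BRs whose heads become empty.

The new BRs are consequences of the old ones. Conversely, a model of the new BRs extends to a model of the old ones by putting into $c$ exactly the quads that the old
BRs produce from it. So entailments outside $c$ are unchanged. Each new edge of the dependency graph shortcuts a path through $c$, and there is no new TGC.
Hence no hidden cycle and no cycle through a TGC arises, and we can continue with the next hidden context.

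(ii) Triples with predicates from a finite set can be \emph{relayed} along any walk of $\Gamma$ whose inner nodes are hidden. One uses a non-generating copying rule for each edge and predicate,
with new predicate names at every inner step. Let $\ch$ be live and starred. Choose a walk from a visible node $\cs$ through $\ch$ to a visible node $\ct$ whose inner nodes are hidden.
Since $\ch$ lies on no cycle, $\cs\ne\ct$. Relay the input of $R_{\mathrm{in}}$ to the predecessor of $\ch$, and apply $R_{\mathrm{in}}$ on the edge into $\ch$.
Apply $R_{\mathrm{out}}$ on the edge out of $\ch$, and relay its output to $\ct$. These BRs conform to $\Gamma$, and the visible part of their dChase is that of $R_M$.
So Lemmas~\ref{lem:pos} and~\ref{lem:neg} apply to them.

(iii) A Datalog program is \emph{bounded} if, on all databases, all facts it derives have derivations of depth below a common bound. We use two published results.
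Boundedness is undecidable for programs with binary intensional predicates~\cite{HKMV}. And if a Datalog query is first-order definable on finite structures,
then its answers have derivations of bounded depth~\cite{AG}.

Given a program $\Pi$ as in the first result, store an extensional fact $P(a_1,\dots,a_k)$ as the triples $(f,P_i,a_i)$ for a new URI $f$, and an intensional fact as $(a,P,a')$.
Rewrite the rules accordingly. For each intensional $P$, add the rule
\[
(x,\mathsf{mark}_P,y)\wedge(x,P,y)\rightarrow(\mathsf{goal},\mathsf{goal},\mathsf{goal}).
\]
Let $c$ be a live node on a hidden cycle. Relay the extensional triples and the marks from a visible context to $c$, and put all rule bodies in $c$.
Send the derived intensional triples around the cycle back to $c$, and send the goal triple on to a visible context. The resulting $R$ conforms to $\Gamma$.
The visible part of $dChase(Q,R)$ is $Q$, together with the goal if it is derived.

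If $\Pi$ is bounded, finitely many unfoldings of the goal replace $R$. They are non-generating, and hence context acyclic.
Conversely, let $R'$ replace $R$, and let $Q$ consist of extensional triples and marks. If the goal is not derived, then $Q$ satisfies $R'$ by Lemma~\ref{lem:core}.
If $Q$ satisfies $R'$, then the goal is not entailed. So the goal query is first-order definable, and its derivations can be taken of bounded depth.
Applying this to the encoding of any database, with a mark on a single derivable fact, shows that $\Pi$ is bounded. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:comp}]
Membership in a composition and its certain answers are decidable~\cite{FKPT}, as is the truth of an MSO sentence in a finite structure. So both problems are in $\Sigma^0_2$.

In $R_M$ every predicate is a URI, and all subjects and objects are variables. Read $c\colon(x,p,y)$ as a binary atom $p_c(x,y)$. Then $R_{\mathrm{in}}$ and
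$R_{\mathrm{out}}$ become GLAV mappings $\Sigma_{12}$ and $\Sigma_{23}$, and source instances $I$ are data. We claim that
\begin{quote}
$(\ddagger)$ $(I,K)$ belongs to the composition iff some homomorphism from $D(I)\cup A(I)$ to $K$ fixes the values of $I$.
\end{quote}
Let $J_0$ be the output of the chase of $I$ with $\Sigma_{12}$. If $J$ witnesses membership, then $J_0$ maps to $J$, fixing the values of $I$.
As $(J,K)\models\Sigma_{23}$, the same map sends $D(I)\cup A(I)$ to $K$.
Conversely, let $g$ be a homomorphism as in $(\ddagger)$. It is defined on every blank node of $J_0$, since each has an $E$-loop. Put $J=g(J_0)$.
Then $(I,J)\models\Sigma_{12}$, and $(J,K)$ satisfies (\ref{r:copy}). The second argument of every $\att$-fact is a value of $I$, which $g$ fixes.
So each match of the body of (\ref{r:glue}) in $J$ is the image of a match in $J_0$, and its head holds in $K$. This proves $(\ddagger)$.

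If $M$ has finitely many accepting runs, then by $(\ddagger)$ the GLAV mapping $R'$ of Lemma~\ref{lem:pos} defines the composition. Both answers are then positive.

Suppose that $M$ has infinitely many accepting runs, and that an MSO sentence of rank $k$ defines the composition. Take $w,\ell,\ell'$ from $(\dagger)$.
By $(\ddagger)$ and Lemma~\ref{lem:run}, the composition contains $(Q_w,\,D(Q_w)\cup P_\ell)$ and does not contain $(Q_w,\,D(Q_w)\cup P_{\ell'})$.
These are the disjoint unions of one structure with $P_\ell$ and with $P_{\ell'}$, so the sentence cannot distinguish them. The answer to (ii) is thus negative.

Finally, if a GLAV mapping were CQ-equivalent to the composition, then by $(\ddagger)$ the output of its chase on each $I$ would be homomorphically equivalent to $D(I)\cup A(I)$.
By $(\ddagger)$ again it would define the composition, which we have just excluded. So the answer to (i) is negative too, and Lemma~\ref{lem:fin} gives hardness. \qed
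\end{proof}

\end{document}
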